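\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algrule}{\par\medskip\hrule\medskip}

\title{Batchwise Adaptation Biases the Metropolis-Hastings Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A widely used adaptive Metropolis-Hastings scheme moves the log proposal scale up or down by $\min(0.01,b^{-1/2})$ after batch $b$. We show that this can invalidate the usual confidence intervals, however long the chain is run. We consider Gaussian random walk proposals, and targets that are either continuous and positive on a convex body, or smooth and strongly log-concave with bounded Hessian. Given the limiting scale, the error is asymptotically normal with the usual variance, but with a shifted mean that batch means do not detect. For every batch size and target acceptance rate, the shift is nonzero for some polynomial, on an open dense set of targets of the first kind and on all targets of the second kind in odd dimension. We give three families in which the limiting coverage tends to zero: standard normal targets of growing dimension with coordinatewise adaptation and a suitable polynomial, cubes of growing dimension with target rate above $2e^{-2}$, and long trapezoids. A short delay in applying the updates restores the usual central limit theorem.
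\end{abstract}

\section{Introduction}
\label{sec:intro}

Markov chain Monte Carlo (MCMC) estimates an expectation with respect to a density $f$ on $\real^d$,
\[
\mu=\int g(x)f(x)\,dx ,
\]
by an average $\bar g_n=n^{-1}\sum_{t<n}g(X_t)$ along a simulated path. The error of this estimate is usually assessed through the central limit theorem (CLT)
\begin{equation}\label{eq:clt}
\sqrt n\,(\bar g_n-\mu)\xrightarrow{\mathcal D}N(0,\tau^2).
\end{equation}
Standard errors, confidence intervals, stopping rules and effective sample sizes all rest on it \citep{jones06,vats19}.

The random walk Metropolis-Hastings sampler (RWMH) proposes $Y\sim N_d(x,\sigma^2I_d)$ from the state $x$ and accepts with probability $\min\{1,f(Y)/f(x)\}$. The parameter $\theta=\log\sigma$ is often tuned during the run by the following rule of \citet{rr09}. Fix a batch size $B\ge1$, a target acceptance rate $a\in(0,1)$ and a bound $M$.

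\algrule
Batch $b$ of the adaptive algorithm
\begin{enumerate}
\item Run $B$ iterations with $\sigma=e^{\theta_b}$.
\item Set $H_b=1$ if at least $aB$ proposals were accepted, and $H_b=-1$ otherwise.
\item Set $\theta_{b+1}=\theta_b+\delta(b)H_b$, truncated to $[-M,M]$, where $\delta(b)=\min(0.01,b^{-1/2})$.
\end{enumerate}
\algrule

Roberts and Rosenthal apply the rule to each coordinate of a Metropolis-within-Gibbs sampler, with $B=50$ and $a=0.44$. It is implemented in software such as \emph{spBayes} \citep{finley15}. \citet{mallik17} apply it to the single scale of their directional Metropolis-Hastings family, which contains RWMH. They discuss its ergodicity for log-concave targets with bounded support, and they judge it by effective sample size. Such a comparison presumes \eqref{eq:clt} for the adaptive chain. We ask whether that presumption is right.

The existing theory stops just short of this question. Ergodicity and the weak law of large numbers place no condition on the rate at which $\delta(b)$ tends to zero \citep{rr07}. The CLTs known to us \citep{am06,af12,air18,lv24} use conditions which make the total adaptation up to time $n$ of smaller order than $\sqrt n$. For the rule above it is of order exactly $\sqrt n$. Adaptation that does not diminish is known to cause bias \citep{at08}. In stochastic approximation with Markovian noise, the parameter itself is known to have a bias proportional to the step size \citep{ag24,lm24}. This suggests that \eqref{eq:clt} could fail here. It does not tell us whether it fails for the algorithm actually in use, or by how much.

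We show that it does fail, and that the bias can be an arbitrarily large number of standard errors. We first identify the limit law, which has a mean given by a formula (Theorem~\ref{thm:limit}). This step uses the Poisson equation method of \citet{bmp90} and \citet{am06}, and the resulting term is analogous to the stochastic approximation bias just mentioned. The main work is to understand this mean.
\begin{itemize}
\item It is nonzero for some polynomial $g$, whatever $B$ and $a$ are, for every smooth strongly log-concave target with bounded Hessian in odd dimension. The same holds for generic continuous positive targets on a convex body in any dimension (Theorem~\ref{thm:nonzero}).
\item For the coordinatewise algorithm on $N_d(0,I_d)$ and a suitable additive polynomial, it is at least of order $\sqrt d$ standard errors (Theorem~\ref{thm:gibbs}).
\item For the single scale algorithm on the uniform cube with $a>2e^{-2}$, and $g$ the squared distance from the center, it is again of order $\sqrt d$ standard errors (Theorem~\ref{thm:cube}).
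\item For the log-concave targets in our classes, in a fixed dimension, it is at most of order $\sqrt T$ standard errors, where $T$ is the relaxation time. This order is attained in the plane (Theorem~\ref{thm:slow}).
\end{itemize}
In all of these results $n$ tends to infinity first, so a longer run is no remedy.

Section~\ref{sec:construction} sets up the adaptive chain and Section~\ref{sec:limit} gives its limit properties. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:delay} removes the bias by delaying the updates. The longer proofs are in the appendices.

\section{Construction of the Adaptive Chain}
\label{sec:construction}

We use a setting that covers both versions of the rule. Let $P_\theta$, $\theta\in\Theta=[-M,M]^p$, be Markov kernels that leave $f$ invariant. Fix $X_0$ and $\theta_1$. In batch $b$ the states $X_{(b-1)B+1},\dots,X_{bB}$ are generated by $P_{\theta_b}$. The \emph{signal} is $H_b=H(X_{(b-1)B},\dots,X_{bB})$, where $H$ is a measurable function with values in $[-1,1]^p$. Then $\theta_{b+1}$ is the projection of $\theta_b+\delta(b)H_b$ on $\Theta$. We allow
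\[
\delta(b)=\min(0.01,b^{-\gamma}),\qquad 0<\gamma\le1 ,
\]
so the standard rule has $\gamma=1/2$.

For a function $W\ge1$ and $0<\beta\le1$, let $\|v\|_{(\beta)}=\sup|v|/W^\beta$. We use the same notation for the operator norm. Our conditions are the following.
\begin{enumerate}[({A}1)]
\item There are $\rho<1$ and $C$ with $P_\theta W\le\rho W+C$ for all $\theta$. For each sublevel set of $W$ there is a nonzero measure that minorizes $P_\theta(x,\cdot)$ for all $\theta$ and all $x$ in that set.
\item The map $\theta\mapsto P_\theta$ is continuously differentiable in each norm $\|\cdot\|_{(\beta)}$.
\end{enumerate}
We call $g$ \emph{moderate} if $\|g\|_{(\beta)}<\infty$ for every $\beta$.

Write $\Pi v=\int vf$ and $\ip uv=\int uvf$. \citet{hm11} show that drift and minorization give a one step contraction in a weighted total variation distance, with the distance and the rate depending only on the drift function and the constants. Applying this to $W^\beta$, we get from (A1) that
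\begin{equation}\label{eq:geo}
\|P_{\vartheta_1}\cdots P_{\vartheta_n}-\Pi\|_{(\beta)}\le C_\beta\rho_\beta^{\,n},\qquad\rho_\beta<1,
\end{equation}
for all $\vartheta_1,\dots,\vartheta_n\in\Theta$. Hence $R_\theta=\sum_{j\ge0}(P_\theta^j-\Pi)$ is well defined, and $(I-P_\theta)R_\theta=I-\Pi$. By (A2) it is continuously differentiable, with $\partial R_\theta=R_\theta(\partial P_\theta)R_\theta$. Here and below $\partial$ denotes differentiation in $\theta$.

We consider two classes of targets.
\begin{enumerate}[({T}1)]
\item The density $f$ is continuous and positive on a compact convex set $K$ with nonempty interior, and zero elsewhere. The state space is $K$.
\item The density is $f=e^{-V}$, where $V$ is smooth on $\real^d$ and the eigenvalues of $\nabla^2V$ lie between two positive constants.
\end{enumerate}
The second class contains the normal and logistic regression posteriors with normal priors that \citet{mallik17} use as examples.

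For RWMH an accepted proposal almost surely moves the chain, so the signal of Section~\ref{sec:intro} is a function of the path. Let $\bar a(\theta)$ be the stationary acceptance rate of $P_\theta$, and define the conditional and mean signals
\[
s_\theta(x)=E_\theta[H\mid X_0=x],\qquad m(\theta)=\Pi s_\theta .
\]

\begin{lemma}\label{lem:conv}
Consider adaptive RWMH with a target in (T1) or (T2). Then (A1) and (A2) hold, and polynomials are moderate. The function $m$ is real analytic, with $m(-\infty)=1$ and $m(\infty)=-1$. Its zero set $\cZ$ is finite, and
\begin{equation}\label{eq:range}
a/2\le\bar a(\theta)\le1-1/(2B),\qquad\theta\in\cZ .
\end{equation}
If $m(-M)>0>m(M)$, then $\theta_b$ converges almost surely to a limit $\theta_\infty\in\cZ$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

The last condition holds for all large $M$. We assume it whenever we discuss adaptive RWMH, with $M$ allowed to depend on the target. Our results hold at every point of $\cZ$, so we do not need $\cZ$ to be a single point.

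\section{Limit Properties of the Adaptive Chain}
\label{sec:limit}

Let $g$ be moderate and put $u_\theta=R_\theta g$. Define
\[
\tau^2(\theta)=\Pi\{u_\theta^2-(P_\theta u_\theta)^2\},\qquad
c(\theta)=E_\theta\big[H\cdot\partial u_\theta(X_B)\big],
\]
where the expectation is over one batch started from $f$. The first quantity is the usual asymptotic variance for the fixed kernel $P_\theta$.

\begin{theorem}\label{thm:limit}
Assume (A1) and (A2), and suppose that $\theta_b$ converges almost surely to a random interior point $\theta_\infty$ of $\Theta$. For moderate $g$,
\[
n(\bar g_n-\mu)=S_n+\{c(\theta_\infty)+o_P(1)\}\sum_{b\le n/B}\delta(b),
\]
where $(\theta_\infty,S_n/\sqrt n)\xrightarrow{\mathcal D}(\theta_\infty,\tau(\theta_\infty)Z)$, with $Z$ standard normal and independent of $\theta_\infty$. In particular, for $\gamma=1/2$,
\[
\sqrt n\,(\bar g_n-\mu)\xrightarrow{\mathcal D}\frac{2c(\theta_\infty)}{\sqrt B}+\tau(\theta_\infty)Z .
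\]
In this case the batch means variance estimator $\hat\tau_n^2$ converges in probability to $\tau^2(\theta_\infty)$, provided the length and the number of its blocks both tend to infinity.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

Consistency of variance estimators for adaptive chains was studied by \citet{atchade11}. Here it means that the reported standard error takes no account of the shift. When $\tau>0$, the shift measured in standard errors is
\[
\Delta(\theta)=\frac{2c(\theta)}{\sqrt B\,\tau(\theta)} .
\]
For $\gamma=1/2$, the coverage of the interval $\bar g_n\pm z\hat\tau_n/\sqrt n$ therefore converges to
\begin{equation}\label{eq:cover}
E\big[\Phi\{z-\Delta(\theta_\infty)\}-\Phi\{-z-\Delta(\theta_\infty)\}\big].
\end{equation}
We call this the \emph{limiting coverage}. It is below the nominal level unless $\Delta(\theta_\infty)=0$ almost surely.

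A stationary batch of RWMH is reversible, and reversing it does not change $H$. So for RWMH
\begin{equation}\label{eq:c}
c(\theta)=\frac{\partial}{\partial\vartheta}\ip{s_\theta}{R_\vartheta g}\Big|_{\vartheta=\theta}
=\ip{\Lambda_\theta}{g},\qquad
\Lambda_\theta=R_\theta(\partial P_\theta)R_\theta s_\theta .
\end{equation}
Thus $2c$ is the derivative, in the tuning parameter, of the asymptotic covariance between $g$ and the conditional signal.

Let $q$ be the $N_d(0,\sigma^2I_d)$ density. The kernel $q(x-y)\min\{f(x),f(y)\}$ is a product of positive semidefinite kernels, so RWMH is a positive operator on $L^2(f)$. Hence
\begin{equation}\label{eq:tau}
\tau^2=2\ip g{Rg}-\mathrm{Var}_f(g)\ge\ip g{Rg}\ge\mathrm{Var}_f(g).
\end{equation}

The signal has mean zero at $\theta_\infty$ and every $P_\theta$ preserves $f$, so one might hope that $c$ vanishes there. The next result shows that it does not.

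\begin{theorem}\label{thm:nonzero}
Consider adaptive RWMH with any $B$ and $a$. Suppose that one of the following holds.
\begin{enumerate}[(i)]
\item The dimension $d$ is odd and $f$ is in (T2).
\item The density $f$ is in (T1) and is constant on some nonempty open subset of $K$.
\end{enumerate}
Then there is a polynomial $g$ with $c(\theta)>0$ for every $\theta\in\cZ$. For each $K$, the densities in (T1) for which this conclusion holds form an open dense set in the uniform norm.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:nonzero}.
\end{proof}

For these targets and this $g$, Theorems~\ref{thm:limit} and~\ref{thm:nonzero} give a sharp threshold. If $\gamma>1/2$, the limit of $\sqrt n(\bar g_n-\mu)$ is centered. If $\gamma=1/2$, it has a positive mean. If $\gamma<1/2$, even the rate is lost, since $n^\gamma(\bar g_n-\mu)\to B^{\gamma-1}c(\theta_\infty)/(1-\gamma)>0$ in probability.

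\section{Examples}
\label{sec:examples}

We now show how large the shift can be. Throughout this section $\gamma=1/2$, and $B$, $a$ and $z$ are fixed.

Our first example is the algorithm of \citet{rr09} in its original form. One iteration updates the coordinates in turn by univariate RWMH, and each coordinate has its own scale and its own signal.

\begin{theorem}\label{thm:gibbs}
Let $f(x)=\prod_{i=1}^df_1(x_i)$, where $f_1$ is a univariate density in (T2), such as the standard normal, or is uniform on an interval. For any $B$ and $a$ there are a polynomial $g_1$ and a constant $\eta>0$, independent of $d$, with the following property. For adaptive Metropolis-within-Gibbs and $g(x)=\sum_ig_1(x_i)$, the limiting coverage is at most $\Phi(z-\eta\sqrt d)$.
\end{theorem}

\begin{proof}
The coordinates are independent univariate adaptive RWMH chains, so their parameters converge by Lemma~\ref{lem:conv}. The product kernel satisfies (A1) and (A2), with $W$ the sum of the univariate drift functions. Take $g_1$ from Theorem~\ref{thm:nonzero}. The function $u_\theta$ is additive over coordinates, and therefore so are $c$ and $\tau^2$. Each summand takes one of finitely many positive values at the limit. Hence $\Delta(\theta_\infty)\ge\eta\sqrt d$, and \eqref{eq:cover} gives the result.
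\end{proof}

That example adds up the effects of $d$ adapted parameters. The next has only one, as in \citet{mallik17}. Its target is a log-concave product density with bounded support and spherical covariance.

\begin{theorem}\label{thm:cube}
Consider adaptive RWMH for the uniform density on $[0,1]^d$, with $g(x)=\sum_i(x_i-1/2)^2$. Put $\ell=de^\theta$. As $d\to\infty$, uniformly over $\theta\in\cZ$,
\[
\Delta(\theta)=\kappa\,\{2+\log\bar a(\theta)+o(1)\}\sqrt{\frac{7d}{30B\,\ell^2\,\bar a(\theta)}} .
\]
Here $\kappa$ is $d$ times the mean signal of RWMH on $[0,1]^{d-1}$ with the same $\sigma$. For large $d$, both $\kappa$ and $\ell$ lie between positive constants depending only on $B$ and $a$. Consequently, if $a>2e^{-2}\approx0.271$, then $\Delta(\theta_\infty)$ is of order $\sqrt d$ and the limiting coverage tends to zero.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cube}.
\end{proof}

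The leading term vanishes only at $\bar a=e^{-2}$. This is the optimal acceptance rate for discontinuous targets found by \citet{neal12}. The agreement is explained by \eqref{eq:c}, since the speed of the chain is stationary in $\theta$ at the optimum.

The last example has dimension two. It shows that slow mixing can also make the shift large. Let $T(\theta)$ be the relaxation time of $P_\theta$, that is, the reciprocal of its spectral gap.

\begin{theorem}\label{thm:slow}
Consider adaptive RWMH with any $B$ and $a$.
\begin{enumerate}[(i)]
\item If $f$ is log-concave and in (T1) or (T2), and $g$ is moderate with positive variance, then $|\Delta(\theta)|\le C_d\sqrt{T(\theta)/B}$, where $C_d$ depends only on $d$.
\item There is $\lambda_0>0$ such that the following holds for each $\lambda\in(0,\lambda_0]$. Let $f$ be uniform on the trapezoid
\[
K_L=\{x\in\real^2:\ 0\le x_1\le L,\ 0\le x_2\le1+\lambda x_1/L\},
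\]
and let $g(x)=x_1/L$. As $L\to\infty$, each of $T(\theta)$, $\tau^2(\theta)$ and $|c(\theta)|$ is of exact order $L^2$, uniformly over $\theta\in\cZ$. Hence $|\Delta(\theta_\infty)|$ is of order $L$, and the limiting coverage tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:slow}.
\end{proof}

In part (ii), the limit law of $\sqrt n(\bar g_n-\mu)$ has second moment of order $T^2$. With the scale frozen at its limiting value, the order would be $T$. In this sense adaptation squares the autocorrelation time, while the reported effective sample size stays the same.

\section{An extension to Delayed Adaptation}
\label{sec:delay}

The shift arises because each update is correlated with the state at which it takes effect. Taking $\gamma>1/2$ avoids it by adapting less. We can instead keep the step sizes and remove the correlation.

\subsection{Adaptive scheme}

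\algrule
Let $l(b)=\lfloor(\log b)^2\rfloor$. Run batch $b$ with the parameter $\tilde\theta_b=\theta_{b-l(b)}$. Compute $H_b$ from that batch, and obtain $\theta_{b+1}$ from $\theta_b$ as before.
\algrule

This requires no extra evaluations of $f$.

\subsection{Central Limit Theorem for the Delayed Algorithm}

\begin{theorem}\label{thm:delay}
Consider delayed adaptive RWMH with a target in (T1) or (T2), and any $\gamma\in(0,1]$. Then $\theta_b$ converges almost surely to some $\theta_\infty\in\cZ$. For moderate $g$, jointly with $\theta_\infty$,
\[
\sqrt n\,(\bar g_n-\mu)\xrightarrow{\mathcal D}\tau(\theta_\infty)Z .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:delay}.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

The step size $b^{-1/2}$ leaves a bias of the same order as the Monte Carlo error. We have shown that this bias is present for ordinary targets, and that it can exceed the reported standard error by an unbounded factor. For the samplers studied here, either an exponent above $1/2$ or a delay removes it from the limit law.

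Some cases remain open. Theorem~\ref{thm:nonzero} does not cover the class (T2) in even dimension. On the cube with $a\le2e^{-2}$, we have not excluded that the limiting acceptance rate approaches $e^{-2}$. Finally, we have verified (A2) only for random walk proposals. For proposals that use the gradient, the acceptance probability depends on $\theta$, and this condition needs a separate argument.

\appendix

\section{Proof of Lemma~\ref{lem:conv}}
\label{app:conv}

In the appendices, $C$ and $\eta$ are positive constants whose values may change, and $k=\lceil aB\rceil\in\{1,\dots,B\}$. For RWMH we write
\[
Av(x)=\int q(x-y)\min\{1,f(y)/f(x)\}\,v(y)\,dy,\qquad\alpha=A1 ,
\]
so that $(I-P)v=\alpha v-Av$.

We begin with a standard averaging argument. Under (A1) we have $\sup_tEW(X_t)<\infty$, so moderate functions of $X_t$ have bounded moments of all orders.

\begin{lemma}\label{lem:avg}
Assume (A1) and (A2). Let $F_\theta(x_0,\dots,x_B)$ have finite norm, and be continuous in $\theta$, for each of the norms $\sup|F|/\sum_jW(x_j)^\beta$. Let $\bar F(\theta)$ be its stationary mean under $P_\theta$, and let $F_b$ be the value of $F_{\theta_b}$ on batch $b$. Then
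\begin{equation}\label{eq:avg}
F_b-\bar F(\theta_b)=\xi_b+v_b-v_{b+1}+r_b ,
\end{equation}
where the $\xi_b$ are martingale differences, $\xi_b$ and $v_b$ are bounded in every $L^j$, and $r_b\to0$ in every $L^j$, $j<\infty$. If $F$ does not depend on $\theta$, then $\|r_b\|_{L^j}\le C_j\delta(b)$. For positive nonincreasing weights $w_b$ with infinite sum,
\begin{equation}\label{eq:lln}
\sum_{b\le N}w_b\{F_b-\bar F(\theta_b)\}=o_P\Big(\sum_{b\le N}w_b\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi_\theta(x)=E_\theta[F_\theta\mid X_0=x]$ and $v_\theta=\sum_{i\ge0}(P_\theta^{iB}-\Pi)\phi_\theta$. Changing one transition at a time and using (A2) and \eqref{eq:geo}, we see that both are continuous in $\theta$ in every $\|\cdot\|_{(\beta)}$. They are Lipschitz if $F$ does not depend on $\theta$. Put
\[
v_b=v_{\theta_b}(X_{(b-1)B}),\qquad r_b=(v_{\theta_{b+1}}-v_{\theta_b})(X_{bB}),\qquad
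\xi_b=F_b-\bar F(\theta_b)+v_{\theta_b}(X_{bB})-v_b .
\]
Then \eqref{eq:avg} holds. The identity $v_\theta=\phi_\theta-\bar F(\theta)+P_\theta^Bv_\theta$ shows that $\xi_b$ is a martingale difference. In \eqref{eq:lln} the martingale part has variance $O(\sum w_b)$. The terms in $v_b$ contribute $O_P(1)$ by summation by parts, and the terms in $r_b$ contribute $o_P(\sum w_b)$.
\end{proof}

\emph{The conditions.} For RWMH we have $P_\theta(x,dy)\ge q(x-y)f(y)\,dy/\max f$, which gives uniform minorization on compact sets. In (T1) take $W=1$. In (T2) take $W=(f/\max f)^{-1/2}$, as in \citet{rt96}. With $\varrho=f(x+\sigma Z)/f(x)$ and $Z\sim N_d(0,I_d)$,
\[
P_\theta W(x)/W(x)=1+E[\min(1,\varrho)(\varrho^{-1/2}-1)] .
\]
The integrand is bounded. It tends to $0$ as $\varrho\to0$ and to $-1$ as $\varrho\to\infty$. Also $\log\varrho=-\sigma\nabla V(x)\cdot Z+O(|Z|^2)$, and $|\nabla V(x)|\to\infty$ as $|x|\to\infty$. So the ratio tends to $1/2$, uniformly on $\Theta$. This proves (A1). Polynomials are moderate in both cases.

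Since $\min(1,\varrho)\varrho^{-\beta/2}\le1$, the linear maps from $q\in L^1$ to $A$ and to multiplication by $\alpha$ are bounded, for each $\|\cdot\|_{(\beta)}$ and for the supremum norm. The map $\theta\mapsto q\in L^1$ extends holomorphically to $|\mathrm{Im}\,\theta|<\pi/4$. This gives (A2). It also shows that $m$ is analytic, because $s_\theta$ is a finite combination of products of $A$ and $1-\alpha$ applied to $1$.

The rate $\bar a$ tends to $1$ as $\theta\to-\infty$ and to $0$ as $\theta\to\infty$. This gives the limits of $m$, and so $\cZ$ is finite. At a zero of $m$, a stationary batch has at least $k$ acceptances with probability $1/2$. Hence $B\bar a\ge k/2$ and $B(1-\bar a)\ge1/2$, which gives \eqref{eq:range}.

\emph{Convergence.} Since $\sum\delta(b)^2$ may be infinite, we use high moments, as in \citet{benaim99}. Let
\[
e_n=\max\Big\{\Big|\sum_{b=n}^{n'}\delta(b)\{H_b-m(\theta_b)\}\Big|:\ \sum_{b=n}^{n'}\delta(b)\le1\Big\}.
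\]
Apply \eqref{eq:avg} to $F=H$. Burkholder's inequality for the $\xi_b$ and summation by parts for the $v_b$ give $\|e_n\|_{L^j}\le C_j\delta(n)^{1/2}$ for $j\ge2$. With $j\gamma>2$, the Borel--Cantelli lemma gives $e_n\to0$ almost surely. Cutting a longer sum into such windows, we get
\[
\Big|\sum_{b=n}^{n'}\delta(b)\{H_b-m(\theta_b)\}\Big|\le o(1)\Big\{1+\sum_{b=n}^{n'}\delta(b)\Big\}
\]
as $n\to\infty$, uniformly in $n'\ge n$.

Let $J\subset[-M,M)$ be a nondegenerate closed interval on which $m\ge2\eta$. If $n$ is large and $\theta_b\in J$ for $n\le b\le n'$, truncation can only raise the parameter. Therefore
\[
\theta_{n'+1}-\theta_n\ge\eta\sum_{b=n}^{n'}\delta(b)-o(1).
\]
So the sequence cannot stay in $J$ forever, and it crosses $J$ downward only finitely often. The symmetric statement holds where $m<0$. Since $\cZ$ is finite and the steps tend to zero, the lower and upper limits of $\theta_b$ agree. Since $m(-M)>0>m(M)$, the limit is in $\cZ$. \qed

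\section{Proof of Theorem~\ref{thm:limit}}
\label{app:limit}

For $t$ in batch $b$, put $Y_t=u_{\theta_b}(X_t)-P_{\theta_b}u_{\theta_b}(X_{t-1})$. These are martingale differences with bounded moments of all orders. Let $S_n=\sum_{t=1}^nY_t$. Using $g-\mu=u_\theta-P_\theta u_\theta$ and telescoping,
\begin{equation}\label{eq:decomp}
n(\bar g_n-\mu)=S_n+\sum_{b\le n/B}D_b+O_{L^2}(1),\qquad
D_b=(u_{\theta_{b+1}}-u_{\theta_b})(X_{bB}).
\end{equation}
Apply \eqref{eq:lln} with $w_b=1$ to the sum of the $Y_t^2$ over a batch. This gives $n^{-1}\sum_{t\le n}Y_t^2\to\tau^2(\theta_\infty)$ in probability. Bounded fourth moments give $n^{-1}E\max_{t\le n}Y_t^2\to0$. Under these two conditions the martingale CLT holds in its stable form \citep[Theorem~3.2]{hh80}, which is the asserted joint convergence.

Since $\theta_\infty$ is interior, the projection acts only finitely often. For all other $b$,
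\[
\big|D_b-\delta(b)H_b\cdot\partial u_{\theta_b}(X_{bB})\big|\le o(1)\,\delta(b)W(X_{bB}),
\]
with a deterministic $o(1)$, because $\partial u_\theta$ is uniformly continuous on $\Theta$. Now apply \eqref{eq:lln} with $w_b=\delta(b)$ and $F_\theta=H\cdot\partial u_\theta(x_B)$. Its mean $c(\theta)$ is continuous, so $\sum D_b=\{c(\theta_\infty)+o_P(1)\}\sum\delta(b)$. The last term of \eqref{eq:decomp} is absorbed because $\sum\delta(b)=\infty$. For $\gamma=1/2$ we have $\sum_{b\le n/B}\delta(b)\sim2\sqrt{n/B}$.

For batch means, let $n=NJ$, and let $U_1,\dots,U_N$ be the sums of $g(X_t)-\mu$ over consecutive blocks of length $J$. Then
\[
\frac{N-1}{N}\,\hat\tau_n^2=\frac1n\sum_{i=1}^NU_i^2-J(\bar g_n-\mu)^2 ,
\]
and the last term is $O_P(1/N)$. Write $U_i=U_i'+U_i''$, where $U_i'$ is the increment of $S$ over block $i$. By \eqref{eq:decomp} and $\|D_b\|_{L^2}\le C\delta(b)$, we have $\|U_i''\|_{L^2}\le C(1+\sqrt{J/i})$. Thus $n^{-1}\sum E(U_i'')^2\le C(J^{-1}+N^{-1}\log N)\to0$. The variables $(U_i')^2-\sum_{t\in\text{block }i}Y_t^2$ are martingale differences with $L^2$ norm at most $CJ$. Their sum is therefore $O_P(J\sqrt N)=o_P(n)$. Hence $\hat\tau_n^2\to\tau^2(\theta_\infty)$ in probability. \qed

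\section{Proof of Theorem~\ref{thm:nonzero}}
\label{app:nonzero}

By \eqref{eq:c}, the vectors $(c(\theta))_{\theta\in\cZ}$ obtained from polynomials $g$ form a linear subspace of $\real^{\cZ}$. Suppose it misses the open positive orthant. Then there are weights $p_\theta\ge0$, not all zero, such that $\Lambda=\sum_{\theta\in\cZ}p_\theta\Lambda_\theta$ is orthogonal to all polynomials. Polynomials are dense in $L^2(f)$, so $\Lambda=0$ almost everywhere. We rule this out in each case.

\emph{Case (i).} We show that every $\Lambda_\theta$ has a singularity of the same sign at the mode. Place the mode at $0$, and let
\[
\omega(x)=\int\{f(y)/f(x)-1\}_+\,dy .
\]
The integrand is supported on $|y|\le C|x|$, and $\omega(x)$ is of exact order $|x|^{d+2}$ as $x\to0$. Say that $v$ has \emph{coefficient} $[v]$ if, near $0$,
\[
v(x)=\text{a smooth function}+[v]\,\omega(x)+o(|x|^{d+2}).
\]
A function with a nonzero coefficient cannot vanish almost everywhere. If it did, a Taylor polynomial of degree at most $d+2$ would have constant sign and exact order $|x|^{d+2}$, which is impossible as $d+2$ is odd. In particular coefficients are unique. Functions that have a coefficient are closed under sums, products, and division by one that is nonzero at $0$. Moreover $[uv]=u(0)[v]+v(0)[u]$.

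For moderate $v$,
\[
Av(x)=\frac1{f(x)}\int q(x-y)f(y)v(y)\,dy-\int q(x-y)\{f(y)/f(x)-1\}_+v(y)\,dy .
\]
The first term is smooth and the second is $O(\omega)$, so $Av$ is continuous at $0$. If $v$ is also continuous at $0$, then $[Av]=-q(0)v(0)$. In the same way $[(\partial A)v]=-\partial q(0)\,v(0)$.

Suppose $\phi$ is moderate, has mean zero and has a coefficient. Then $v=R\phi$ satisfies $v=(Av+\phi)/\alpha$. So $v$ is continuous at $0$, and then it has a coefficient. Applying the product rule to $\alpha v-Av=\phi$ and to $(\partial P)v=(\partial A)v-(\partial\alpha)v$ gives
\[
[R\phi]=[\phi]/\alpha(0),\qquad[(\partial P)v]=-\partial\alpha(0)\,[v].
\]
Note that $(\partial P)v$ has mean zero, since every $P_\theta$ preserves $f$.

Let $\pi_{j,i}(x)$ be the probability of at least $i$ acceptances in $j$ steps from $x$. Then $\pi_{0,i}$ is constant, and $\pi_{j,i}=(1-\alpha)\pi_{j-1,i}+A\pi_{j-1,i-1}$. By induction each $\pi_{j,i}$ has a coefficient, and
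\[
[\pi_{j,i}]=\{1-\alpha(0)\}[\pi_{j-1,i}]-q(0)\{\pi_{j-1,i-1}(0)-\pi_{j-1,i}(0)\}\le0 .
\]
For $(j,i)=(B,k)$, the last bracket is the probability of exactly $k-1$ acceptances in $B-1$ steps, which is positive. Since $s_\theta=2\pi_{B,k}-1$, we get $[s_\theta]<0$.

Finally, $\alpha(0)=\int_0^1\Pr\{f(\sigma Z)\ge tf(0)\}\,dt$. Each probability is the Gaussian measure of $\sigma^{-1}$ times a convex body with $0$ in its interior, so $\partial\alpha(0)<0$. Thus
\[
[\Lambda_\theta]=-\frac{\partial\alpha(0)}{\alpha(0)^2}\,[s_\theta]<0\qquad\text{for every }\theta\in\cZ .
\]
Hence $[\Lambda]<0$, and $\Lambda$ does not vanish almost everywhere.

\emph{Case (ii).} Let $f=t$ on the open set $O$. We continue $\Lambda_\theta$ analytically from $O$ and examine it at infinity. For bounded $v$ on $K$ and all $x\in\real^d$, put
\[
\tilde Av(x)=\int_Kq(x-y)\min\{1,f(y)/t\}\,v(y)\,dy,\qquad\tilde\alpha=\tilde A1>0 .
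\]
The functions $\tilde Av$ and $(\partial\tilde A)v$ are real analytic and tend to zero at infinity. On $O$ they equal $Av$ and $(\partial A)v$. Also
\[
\partial\tilde\alpha(x)/\tilde\alpha(x)\ge\mathrm{dist}(x,K)^2/\sigma^2-d\to\infty .
\]
Fix $\theta\in\cZ$ and put $v=Rs_\theta$. On $O$ we have
\begin{align*}
s_\theta&=-1+2\sum_{j=1}^B(1-\tilde\alpha)^{j-1}\tilde A\pi_{B-j,k-1},\\
(\partial P)v&=(\partial\tilde A)v-\frac{\partial\tilde\alpha}{\tilde\alpha}\,(\tilde Av+s_\theta),\\
\Lambda_\theta&=\{\tilde A\Lambda_\theta+(\partial P)v\}/\tilde\alpha .
\end{align*}
The first line conditions on the time of the first acceptance, and the other two use the Poisson equation. Taken in order, these formulas extend the three functions from $O$ to real analytic functions on $\real^d$. The extensions tend at infinity to $-1$, $+\infty$ and $+\infty$. So $\Lambda$ agrees on $O$ with a nonzero real analytic function, and it does not vanish almost everywhere.

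\emph{Open and dense.} For $t$ slightly below $\max f$, the density proportional to $\min(f,t)$ is close to $f$ and satisfies (ii). This gives density. For openness, let the conclusion hold for $f$ and $g$, and let $f_j\to f$ uniformly on $K$. The acceptance rates converge uniformly in $\theta$, so by \eqref{eq:range} the zero sets $\cZ_j$ eventually lie in one compact set. The operators $A$, $\partial A$ and $R$ are jointly continuous in $(f,\theta)$, and hence so are $m$ and $c$. Thus $\cZ_j$ accumulates only on $\cZ$, and the same $g$ works for all large $j$. \qed

\section{Proof of Theorem~\ref{thm:cube}}
\label{app:cube}

We first record a bound on the Dirichlet form of RWMH,
\[
\cE_\sigma(v)=\frac12\iint q(y)\min\{f(x),f(x+y)\}\,|v(x+y)-v(x)|^2\,dx\,dy .
\]

\begin{lemma}\label{lem:form}
If $f$ is log-concave on $\real^d$, then $\cE_{j\sigma}\le j^2\cE_\sigma$ for all integers $j\ge1$. Also $|\partial^i\cE_\sigma|\le C_d\,\cE_\sigma$ for $i=1,2$.
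\end{lemma}

\begin{proof}
Cut a jump into $j$ equal parts. At each intermediate point, $f$ is at least its minimum over the two endpoints. The Cauchy--Schwarz inequality then gives the first claim. The second follows because $|\partial^iq|$ is at most $C_d$ times the normal density with scale $2\sigma$.
\end{proof}

In the rest of this appendix, $q$, $A$, $\alpha$ and $\cE$ refer to \emph{univariate} RWMH on $[0,1]$, while $P$ and $R$ refer to the cube. Put
\[
\epsilon=1/d,\qquad\sigma=\ell\epsilon,\qquad r=1-\alpha,\qquad\chi(x)=e^{-x/\epsilon}+e^{-(1-x)/\epsilon}.
\]
We have $\bar a=(1-\int r)^d$. The integral $\int r$ increases with $\sigma$, and is asymptotic to $\sigma\sqrt{2/\pi}$ as $\sigma\to0$. By \eqref{eq:range}, the values of $\ell$ on $\cZ$ lie in a fixed compact subset of $(0,\infty)$. We let $\ell$ range over a slightly larger compact interval and take $d$ large. Then $\alpha\ge1/3$, $\bar a=e^{-\ell\sqrt{2/\pi}}+o(1)$, and $|\partial^jr|\le C\chi$ for $j\le2$.

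Fix $\theta_*\in\cZ$ and put $s=s_{\theta_*}$. This function is held fixed when we differentiate in $\theta$.

\emph{Step 1: the signal.} Let $s^-(x_2,\dots,x_d)$ be the conditional signal of RWMH on $[0,1]^{d-1}$ at $\theta_*$, and let $\psi=s^--s$. Since $\int s=0$, we have $\int\psi=\int s^-=\kappa\epsilon$. We claim that
\begin{equation}\label{eq:psi}
0\le\psi(x)\le C\chi(x_1),\qquad\eta\le\kappa\le C .
\end{equation}
Drive the $(d-1)$-dimensional chain by a list of independent normal increments. Construct the $d$-dimensional chain as follows. At each step, first propose a move of coordinate $1$ with separate noise, and reject at once if it leaves $[0,1]$. Otherwise use the next unused increment in the list for the other coordinates.

Those coordinates then follow the $(d-1)$-dimensional chain on a slower clock. So the full chain has no more acceptances in $B$ steps, and $\psi\ge0$. The two signals agree unless a proposal of coordinate $1$ leaves $[0,1]$, which has probability at most $C\chi(x_1)$. This gives the upper bounds in \eqref{eq:psi}.

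With probability $r(x_1)^B$, independently of the list, all $B$ proposals of coordinate $1$ leave $[0,1]$. The full chain then has signal $-1$. The stationary $(d-1)$-dimensional chain has signal $1$ with probability at least $1/2$, because $\int s^-\ge0$. Hence $\int\psi\ge\int r^B\ge\eta\epsilon$.

\emph{Step 2: a univariate estimate.} Let $Q=\alpha^{-1}A$ and $G_n=Q^n\alpha^{-1}$. The operator $G_n$ is symmetric on $L^2[0,1]$, preserves positivity, and satisfies $G_n\alpha=1$. Put $G_\infty v=\int v/\int\alpha$ and $t=(n+1)\epsilon^2$. We claim that, for $j=0,1,2$ and any fixed $v$ with $|v|\le\chi$,
\begin{equation}\label{eq:key}
\|\partial^j(G_n-G_\infty)v\|_2\le C\epsilon\,t^{-1/4}e^{-\eta t}.
\end{equation}

Let $J\subset[0,1]$ be an interval of length $\rho\ge\epsilon$, and let $u_J$ be the mean of $u$ on it. Lemma~\ref{lem:form}, with the multiple $\lceil\rho/\epsilon\rceil$, gives
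\begin{equation}\label{eq:poin}
\int_J|u-u_J|^2\le C(\rho/\epsilon)^2\,\cE(u).
\end{equation}
Apply this to $|u|$. For $\rho/2\le\rho'\le\rho$, the means of $|u|$ on $[0,\rho]$ and $[0,\rho']$ differ by at most $C\rho^{1/2}\epsilon^{-1}\cE(u)^{1/2}$. The mean on any interval of length at least $\rho$ is at most $\rho^{-1/2}\|u\|_2$. Summing over dyadic scales bounds the mean on $[0,\rho']$ for every $\rho'\ge\epsilon$. The same applies at the other endpoint, so for $\epsilon\le\rho\le1$,
\begin{equation}\label{eq:trace}
\int\chi|u|\le C\epsilon\big\{\rho^{-1/2}\|u\|_2+\rho^{1/2}\epsilon^{-1}\cE(u)^{1/2}\big\}.
\end{equation}

The operator $Q$ is self-adjoint and positive on $L^2(\alpha)$. By \eqref{eq:poin} with $\rho=1$, its spectrum consists of the simple eigenvalue $1$ and a subset of $[0,1-2\eta_0\epsilon^2]$, for a constant $\eta_0>0$. In particular $\|G_n-G_\infty\|\le Ce^{-\eta t}$. Let $\Gamma$ be the triangular contour with vertices $1-\eta_0\epsilon^2$ and $(-1\pm i)/2$. With $\cL=\alpha-A$ and $T_z=(z-1)\alpha+\cL$,
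\[
G_n-G_\infty=\frac1{2\pi i}\oint_\Gamma z^n\,T_z^{-1}\,dz .
\]
For $z\in\Gamma$ put $\zeta=|1-z|$. Then $\eta\epsilon^2\le\zeta\le2$ and $|z|\le1-\eta\zeta$. Also $|z-\nu|\ge\eta(\zeta+1-\nu)$ for every spectral value $\nu$ of $Q$.

Let $N=\zeta\alpha+\cL$. The spectral theorem gives $\|N^{1/2}T_z^{-1}N^{1/2}\|\le C$. Lemma~\ref{lem:form} gives $\|N^{-1/2}(\partial^jT_z)N^{-1/2}\|\le C$ for $j=1,2$. Differentiating the inverse, we obtain
\[
\|N^{1/2}\,\partial^j(T_z^{-1})\,N^{1/2}\|\le C,\qquad j=0,1,2 .
\]
Now $\|N^{-1/2}\|\le C\zeta^{-1/2}$. By duality and \eqref{eq:trace}, with $\rho$ of order $\epsilon\zeta^{-1/2}$, we also have $\|N^{-1/2}v\|_2\le C\epsilon^{1/2}\zeta^{-1/4}$. Hence $\|\partial^j(T_z^{-1})v\|_2\le C\epsilon^{1/2}\zeta^{-3/4}$. The contour does not depend on $\theta$, so the left side of \eqref{eq:key} is at most
\[
C\epsilon^{1/2}\int_{\eta\epsilon^2}^2e^{-\eta n\zeta}\zeta^{-3/4}\,d\zeta
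\le C\epsilon^{1/2}(n+1)^{-1/4}e^{-\eta t}.
\]
This proves \eqref{eq:key}.

\emph{Step 3: the Poisson equation.} Let $\phi\in L^2[0,1]$ have mean zero, and put $g_\phi(x)=\sum_i\phi(x_i)$. Define
\[
\phi_n=G_n\phi,\qquad w_n=G_n1=1+G_nr,\qquad\Omega_n=\prod_{i\ge2}w_n(x_i).
\]
From $G_n\alpha=1$ and symmetry, $\int\phi_n=\int r\phi_n$ and $\int w_n=1+\int rw_n$. Since $0\le w_n\le3$, the second identity gives $\int w_n\le1+C\epsilon$. By \eqref{eq:key} and its dual form, for $j\le2$,
\begin{equation}\label{eq:bounds}
\int\chi|\partial^j\phi_n|\le C\epsilon\,t^{-1/4}e^{-\eta t}\|\phi\|_2,\qquad
\|\partial^j(w_n-1)\|_2\le C\epsilon(1+t^{-1/4}).
\end{equation}
The product rule then gives $\|\partial^j\Omega_n\|_1\le C(1+t^{-1/4})^j$.

On the cube, $I-P=\alpha^{\otimes d}-A^{\otimes d}$. So $\sum_{n\ge0}G_n^{\otimes d}g_\phi$ solves the Poisson equation, by telescoping, and differs from $Rg_\phi$ by a constant. The function $s$ is symmetric in its arguments and has mean zero. Therefore
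\[
\Psi_\phi:=\epsilon^2\ip s{Rg_\phi}=\epsilon\sum_{n\ge0}I_n,\qquad
I_n=\int r\phi_n\int s^-\Omega_n-\int\psi\,\phi_n(x_1)\,\Omega_n .
\]
By \eqref{eq:psi} and \eqref{eq:bounds},
\begin{equation}\label{eq:dom}
|\partial^jI_n|\le C\epsilon\,t^{-3/4}e^{-\eta t}\|\phi\|_2,\qquad
|\partial^j\Psi_\phi|\le C\|\phi\|_2,\qquad j\le2 .
\end{equation}
In the same way,
\begin{equation}\label{eq:gRg}
\ip{g_\phi}{Rg_\phi}=\sum_{n\ge0}\Big\{d\int\phi\phi_n\Big(\int w_n\Big)^{d-1}
+d(d-1)\Big(\int\phi_n\Big)^2\Big(\int w_n\Big)^{d-2}\Big\}.
\end{equation}
By \eqref{eq:bounds}, the second terms here sum to $O(d^2)$.

\emph{Step 4: the limit.} It suffices to work along a subsequence on which $\kappa\to\kappa_0$ and $de^{\theta_*}$ converges. Fix $\ell$, write $a_\ell=e^{-\ell\sqrt{2/\pi}}$, and let $n\epsilon^2\to t\in(0,\infty)$.

By \eqref{eq:bounds}, $\int w_n=1+\int r+O(\epsilon^{3/2})$, and the variance of $w_n$ is $O(\epsilon^2)$. So $\Omega_n$ has mean tending to $1/a_\ell$ and variance $O(\epsilon)$. Since $\int s^-=O(\epsilon)$, it follows that
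\[
I_n=-a_\ell^{-1}\int\psi\,\phi_n(x_1)+o(\epsilon).
\]
Take $\phi(x)=\cos(2\pi jx)$ with $j\ge1$, and put $\nu=e^{-2\pi^2j^2\sigma^2}$. Then
\[
e(x):=A\phi(x)-\nu\alpha(x)\phi(x)=\int_{\real\setminus[0,1]}q(x-y)\{\nu\phi(x)-\phi(y)\}\,dy .
\]
Since $\phi'$ vanishes at both endpoints, $|e|\le C_j\epsilon^2\chi$. Iterating $Q\phi=\nu\phi+e/\alpha$ gives
\[
\phi_n=\nu^n\phi+\sum_{i<n}\nu^{n-1-i}G_ie+G_n(r\phi).
\]
By \eqref{eq:key}, this yields $\|\phi_n-\nu^n\phi\|_2=O(\epsilon)$. Now use \eqref{eq:psi}, $\|\chi\|_2=O(\epsilon^{1/2})$ and $\phi(0)=\phi(1)=1$. We get
\[
I_n/\epsilon\to-\kappa_0\,a_\ell^{-1}e^{-2\pi^2j^2\ell^2t}.
\]
By \eqref{eq:dom} and dominated convergence, $\Psi_\phi\to-\kappa_0/(2\pi^2j^2\ell^2a_\ell)$.

The function in the theorem corresponds to
\[
\phi(x)=(x-\tfrac12)^2-\tfrac1{12}=\sum_{j\ge1}\frac{\cos(2\pi jx)}{\pi^2j^2}.
\]
The bounds \eqref{eq:dom} and $\|\phi_n\|_2\le Ce^{-\eta t}\|\phi\|_2$ are uniform in $d$. So we may take limits term by term in this series, both in $\Psi_\phi$ and in \eqref{eq:gRg}. With $\sum j^{-4}=\pi^4/90$ and $\sum j^{-6}=\pi^6/945$, we obtain
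\[
\Psi_\phi\to-\frac{\kappa_0}{180\,\ell^2a_\ell},\qquad
d^{-3}\ip{g_\phi}{Rg_\phi}\to\frac1{3780\,\ell^2a_\ell}.
\]
The same argument applies when $\ell$ converges with $d$.

By \eqref{eq:dom}, the second derivatives of $\Psi_\phi$ in $\log\ell$ are uniformly bounded. Hence the first derivatives converge locally uniformly. The derivative of $\log(\ell^2a_\ell)$ in $\log\ell$ is $2+\log a_\ell$. So \eqref{eq:c} and \eqref{eq:tau} give, at $\theta_*$,
\[
c=\frac{d^2\kappa\,\{2+\log\bar a+o(1)\}}{180\,\ell^2\bar a},\qquad
\tau^2=\frac{d^3\{1+o(1)\}}{1890\,\ell^2\bar a}.
\]
This is the stated formula for $\Delta$. The last assertion of the theorem follows from $\bar a\ge a/2$ and \eqref{eq:cover}. \qed

\section{Proof of Theorem~\ref{thm:slow}}
\label{app:slow}

\emph{Part (i).} On functions of mean zero, Lemma~\ref{lem:form} gives $\|R^{1/2}(\partial^jP)R^{1/2}\|\le C_d$ for $j=1,2$. Differentiating the inverse, we get for any fixed $s\in L^2(f)$
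\begin{equation}\label{eq:upper}
|\partial^j\ip s{Rg}|\le C_d\,\ip s{Rs}^{1/2}\ip g{Rg}^{1/2},\qquad j=1,2 .
\end{equation}
As $|s_\theta|\le1$, we have $\ip{s_\theta}{Rs_\theta}\le T$. Now use \eqref{eq:c} and \eqref{eq:tau}.

\emph{Part (ii).} Let $\lambda\le1$, $\epsilon=1/L$ and $w(u)=1+\lambda u$. In the coordinates $(u,y)=(x_1/L,x_2)$, the target is uniform on $K_1$ and the proposed increment is $(\epsilon\sigma Z_1,\sigma Z_2)$. Call this kernel $P^\epsilon$, and let $q$ be the univariate proposal density.

We have $\bar a\le C/\sigma$ and $1-\bar a\le C\sigma$. So \eqref{eq:range} keeps $\cZ$ in a compact set independent of $L\ge1$. It suffices to consider sequences $L\to\infty$ and $\theta_L\in\cZ$ with $\theta_L\to\theta_*$.

\emph{The signal.} Use the same noise for all $\epsilon$. From an interior starting point, the accept or reject decisions in a batch converge almost surely to those of $P^0$, which moves only $y$. So the conditional signals $s_L$ at $\theta_L$ converge in $L^2$. The average of their limit over $y$ is
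\[
\bar s(u)=m_1\{\theta_*-\log w(u)\},
\]
where $m_1$ is the mean signal for the uniform density on $[0,1]$. Moreover $\int_0^1\bar sw=0$.

By Lemma~\ref{lem:conv}, $m_1$ is analytic with finitely many zeros. It is therefore strictly monotone near each zero at which it changes sign. The function $\bar s$ must change sign, and the argument of $m_1$ ranges over an interval of length $\log(1+\lambda)$. So there is $\lambda_0$, depending only on $B$ and $a$, such that $\bar s$ is strictly monotone when $\lambda\le\lambda_0$. Then each of
\[
\mathcal S(u)=\int_0^u\bar sw,\qquad\mathcal G(u)=\int_0^u(g-\mu)w
\]
has a constant nonzero sign on $(0,1)$.

\emph{The spectral gap.} Cut $K_1$ into $N=\lceil L\rceil\ge2$ vertical strips of equal width. Let $U_i$ be independent uniform points of the strips. Each strip has probability of order $\epsilon$. For $\theta$ in a compact set, the proposal density between adjacent strips is at least $\eta/\epsilon$. Hence
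\[
\cE(v)\ge\eta\epsilon\sum_{i<N}E\{v(U_i)-v(U_{i+1})\}^2 .
\]
Join any two points through the intermediate strips, or through a neighboring strip if they lie in the same one. The Cauchy--Schwarz inequality bounds $\mathrm{Var}_f(v)$ by $CN$ times the sum above. Thus $T\le C\epsilon^{-2}$.

\emph{The Poisson equation.} Fix $\theta$, or let it converge. The functions $v_\epsilon=\epsilon^2R_\theta g$ are bounded in $L^2$. Let $v$ be a weak limit point. For continuous $\varphi$,
\begin{equation}\label{eq:weak}
\ip{v_\epsilon}{(I-P^\epsilon)\varphi}=\epsilon^2\ip{g-\mu}\varphi ,
\end{equation}
and $P^\epsilon\varphi\to P^0\varphi$ in $L^2$. So $P^0v=v$, which means that $v$ depends only on $u$.

Now let $\varphi$ be a smooth function of $u$, with $\varphi'$ compactly supported in $(0,1)$. Put $h(u,y)=\int_0^{w(u)}q(y-y')\,dy'$. Taylor's formula gives, uniformly on $K_1$,
\[
\epsilon^{-2}(I-P^\epsilon)\varphi\to-\tfrac12\sigma^2\{\varphi''h+2\varphi'h_u\},
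\]
where $h_u$ is the derivative in $u$. The integral of the right side over $y\in[0,w(u)]$ is $-(\mathcal D\varphi')'$, where
\[
\mathcal D(u)=\frac{\sigma^2}2\int_0^{w(u)}\!\!\int_0^{w(u)}q(y-y')\,dy\,dy' .
\]
Thus \eqref{eq:weak} gives $\int v(\mathcal D\varphi')'=\int\mathcal G\varphi'$, that is, $v'=-\mathcal G/\mathcal D$. Together with $\Pi v=0$, this determines $v$. Integrating by parts,
\[
\epsilon^2\ip{s_L}{R_\theta g}\to\frac1{|K_1|}\int_0^1\frac{\mathcal S\mathcal G}{\mathcal D},\qquad
\epsilon^2\ip g{R_\theta g}\to\frac1{|K_1|}\int_0^1\frac{\mathcal G^2}{\mathcal D}>0 .
\]
The second limit, with the gap bound, shows that $\tau^2$ and $T$ have exact order $L^2$.

By \eqref{eq:upper} and the gap bound, $\epsilon^2\ip{s_L}{R_\theta g}$ has locally uniformly bounded second derivatives in $\theta$. So its first derivatives converge, and
\[
\epsilon^2c(\theta_L)\to-\frac1{|K_1|}\int_0^1\mathcal S\mathcal G\,\frac{\partial\mathcal D}{\mathcal D^2}.
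\]
We have $\partial\mathcal D>0$, because $\sigma^2q(y)$ is proportional to $\sigma e^{-y^2/(2\sigma^2)}$. The integrand therefore has a constant nonzero sign, and $|c|$ has exact order $L^2$. \qed

\section{Proof of Theorem~\ref{thm:delay}}
\label{app:delay}

The sequence $b-l(b)$ is at least $1$ and has increments $0$ or $1$. Hence
\[
|\tilde\theta_{b+1}-\tilde\theta_b|\le C\delta(b),\qquad
|\tilde\theta_b-\theta_b|\le C\,l(b)\delta(b)\to0 .
\]
By the first bound, Lemma~\ref{lem:avg} holds with $\tilde\theta_b$ in place of $\theta_b$. By the second, $m(\tilde\theta_b)-m(\theta_b)\to0$. So the convergence argument of Appendix~\ref{app:conv} applies unchanged. The decomposition \eqref{eq:decomp} and the CLT for $S_n$ also hold with $\tilde\theta_b$. It remains to show that
\[
\sum_{b\le N}D_b=o_P(\sqrt N),\qquad D_b=(u_{\tilde\theta_{b+1}}-u_{\tilde\theta_b})(X_{bB}).
\]

Let $\mathcal F_j$ be the history through batch $j$. The parameters $\tilde\theta_1,\dots,\tilde\theta_{b+1}$ are all measurable with respect to $\mathcal F_{b-l(b+1)}$. Given this $\sigma$-field, the last $l(b+1)$ batches before time $bB$ use fixed kernels. The function $u_{\tilde\theta_{b+1}}-u_{\tilde\theta_b}$ is also fixed, and it has mean zero under $f$. By \eqref{eq:geo}, the variable $D_b'=E[D_b\mid\mathcal F_{b-l(b+1)}]$ satisfies $\|D_b'\|_{L^2}\le Ce^{-\eta\,l(b+1)}$, which is summable.

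For $b\le N$, the variables $D_b-D_b'$ have $L^2$ norm at most $C\delta(b)$. They are orthogonal when their indices differ by more than $l(N+1)$. So their sum has second moment at most
\[
C\{1+l(N+1)\}\sum_{b\le N}\delta(b)^2=o(N). \qed
\]

\end{document}
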